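# DOMAINS OF NEGATIVITY OF ARBITRARY INDEX AND THE GEOMETRY OF BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**We ask when a continuous symmetric bilinear form on a real Banach space, with at least one negative vector, determines a domain of negativity. It always does if the space is reflexive or the form is compact. On the other hand, every separable space containing $\ell_1$ carries such a form with no domain of negativity. We also determine the forms for which every open negative set extends to a domain, and show that a restricted version of this extension property characterizes reflexivity.**

**1. Introduction.** Koecher [12] introduced domains of positivity in finite dimensions. Ferland [4] reversed the sign, carried the definition to normed spaces, and used it to describe where a quadratic function is quasi-convex. The domains he constructs are the two halves of the light cone of a form of index one. The definition makes sense for every index, and we ask on which spaces, and for which forms, it can be satisfied.

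In finite dimensions the domains are just the maximal open sets on which the form is negative, so they exist whenever there is a negative vector. Barker and Foran [2] have a related extension theorem for self-dual cones. In infinite dimensions the closest earlier work concerns self-polar norms, that is, norms with $p(x)=\sup\{L(x,y)\mid p(y)\le 1\}$. Their existence goes back to Aronszajn; see Bognár [3] and Hansen [8]. A domain of negativity requires more. It must be supported at each boundary point by a vector *of the space*, so a supremum of this kind must be attained. In Hilbert space the spectral theorem provides the vector (compare Reem and Reich [16]). That method needs a quadratic majorant, which may fail to exist on $L_p$ for $1<p<2$, by work of Kalton, Konyagin and Veselý [11].

Definitions are collected in §2. In §3 we solve the extension problem and obtain existence on reflexive spaces. Compact forms require a different construction, given in §4. Forms without domains are the subject of §5, and §6 applies the results to classical spaces. For example, when $\Omega$ is compact and metrizable, every form on $C(\Omega)$ with a negative vector has a domain if and only if $\Omega$ is countable.

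*Note.* Theorem (13) of [4] says that a pair of domains forces index one. This is correct when the pair exhausts the negative vectors, as the pair constructed there does. Without that proviso, opposite quadrants of the plane with $L(x,y)=-x\cdot y$ are a counterexample.

**2. Definitions.** Throughout, $X$ is a real Banach space with closed unit ball $B$ and dual $X^*$. Norms are written $|\cdot|$. The interior and closure of a set $S$ are $S^\circ$ and $\bar S$.

A *form* is a continuous symmetric bilinear map $L:X\times X\to\mathbb R$. We put $Q(x)=L(x,x)$ and define $A:X\to X^*$ by $(Ax)(y)=L(x,y)$. The *radical* $X(L)$ is the kernel of $A$. The form is *compact* if $A$ is compact. A vector $x$ is *negative* if $Q(x)<0$. The *index* of $L$ is the supremum of the dimensions of the subspaces on which $Q$ is negative definite.

As in [4], a set $Y\subset X$ is a *domain of negativity* (briefly, a *domain*) if

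(i) $Y$ is nonempty and open,

(ii) $L<0$ on $Y\times Y$,

(iii) each $x\notin Y$ satisfies $L(x,y)\ge0$ for some $y\in\bar Y\setminus X(L)$.

A set with properties (i) and (ii) is a *negative set*. A negative set $U$ is *tame* if $|u|\le c|Au|$ for some constant $c$ and all $u\in U$. Every bounded negative set on which $\sup Q<0$ is tame. In particular, a small open ball about a negative vector is a tame negative set.

A set $S$ is *nonpositive* if $L\le0$ on $S\times S$. Its closure and the convex cone it generates are then also nonpositive.

Let $(x_n)$ be a sequence with $(Ax_n)$ bounded. We call $y\in X$ an *$L$-limit* of $(x_n)$ if

$$L(z,y)\le\limsup_n L(z,x_n)\quad\text{for all }z\in X. \tag{1}$$

The form has *property* (S) if every bounded sequence has an $L$-limit. This is modeled on Šmulian's criterion for weak compactness (see [9]). A weak cluster point is an $L$-limit, so (S) holds when $X$, or merely $X/X(L)$, is reflexive. It also holds for separately weak\* continuous forms on dual spaces.

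(2) **PROPOSITION.** *Let $K$ be a nonpositive convex set whose interior contains a negative vector $e$.*

(a) *$K^\circ$ is a negative set.*

(b) *If for each negative vector $x\notin K^\circ$ there is $y\in K\setminus X(L)$ with $L(x,y)\ge0$, then $K^\circ$ is a domain.*

*Proof.* A nonzero functional which is nonpositive on $K$ is negative on $K^\circ$. Applied to $Ae$, this shows that $Ax\ne0$ for $x\in K^\circ$. Applied to $Ax$, it then gives (a).

For (b), take any $x\notin K^\circ$. Choose $\theta\in(0,1]$ so that $z=(1-\theta)e+\theta x$ lies in $\bar K\setminus K^\circ$. Then $Q(z)\le0$. There is $y\in\bar K\setminus X(L)$ with $L(z,y)\ge0$: use the hypothesis if $Q(z)<0$, take $y=e$ if $z\in X(L)$, and take $y=z$ otherwise. Since $L(e,y)\le0$, we get $L(x,y)\ge0$. Finally, $\bar K$ is the closure of $K^\circ$. ∎

(3) **PROPOSITION.** *If $Y$ is a domain, then*
$$Y=\{x\mid L(x,y)<0\text{ for all }y\in\bar Y\setminus X(L)\}.$$
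*Moreover, $Y$ is a convex cone and a maximal negative set.*

*Proof.* Let $U\supset Y$ be a negative set. For $y\in\bar Y\setminus X(L)$, the nonzero functional $Ay$ is nonpositive on $U$, hence negative there. So $U$ lies in the right-hand side, which lies in $Y$ by (iii). All the assertions follow. ∎

**3. Extension of negative sets.** A maximal negative set need not be a domain, even in Hilbert space. On the Sobolev space $H^1[0,1]$ let $L(f,g)=-\int fg$. The strictly positive functions form a maximal negative set, but (iii) fails at the function $f(t)=t$. We avoid this difficulty by maximizing in stages.

(4) **PROPOSITION.** *Let $\rho(x)$ denote either $|x|$ or $|Ax|$, and suppose that every $\rho$-bounded sequence has an $L$-limit. If $U$ is a negative set and $\rho(u)\le c|Au|$ on $U$, then $U$ lies in a domain.*

*Proof.* Choose $e$ and $r>0$ with $e+rB\subset U$. Then $L(e,u)\le-r|Au|$ for $u\in U$. Put
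$$G_n=\{x\mid L(e,x)<0,\ \rho(x)\le n|L(e,x)|\},$$
and fix an integer $m\ge c/r$, so that $U\subset G_m$. By Zorn's lemma, choose successively
$$U\subset S_m\subset S_{m+1}\subset\cdots,$$
where $S_n$ is maximal among the nonpositive subsets of $G_n$. Let $K$ be a maximal nonpositive subset of $X$ containing all the $S_n$. Then $K$ is convex and $U\subset K^\circ$. We verify the hypothesis of (2)(b).

Let $x\notin K^\circ$ be negative. If $L(x,e)\ge0$, take $y=e$. Otherwise $x\in G_n^\circ$ for some $n\ge m$. Put
$$T=\{s/|L(e,s)|\mid s\in S_n\},\qquad \mu=\sup_{t\in T}L(x,t).$$
Since $\rho\le n$ on $T$, the set $A(T)$ is bounded.

If $\mu<0$, then every $x'$ close to $x$ lies in $G_n$, is negative, and satisfies $L(x',s)<0$ for all $s\in S_n$. Maximality of $S_n$ gives $x'\in S_n$, contrary to $x\notin K^\circ$. Hence $\mu\ge0$.

Choose $t_k\in T$ with $L(x,t_k)\to\mu$, and let $y$ be an $L$-limit of $(t_k)$. By (1), $L(z,y)\le0$ for every $z\in K$. In particular $L(t_k,y)\le0$, and (1) with $z=y$ gives $Q(y)\le0$. Thus $y\in K$ by maximality. Taking $z=e$ and $z=-x$ in (1) gives $L(e,y)\le-1$ and $L(x,y)\ge\mu\ge0$. So $y$ is the required vector. ∎

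In the other direction, a missing limit can be turned into a missing supporting vector.

(5) **PROPOSITION.** *Let $L$ have index at least two. Suppose that $|Ax_n|$ and $|L(x_m,x_n)|$ are bounded and that $(x_n)$ has no $L$-limit. Then some negative set lies in no domain. If $(x_n)$ is bounded, this set can be taken tame.*

*Proof.* Choose $a,b$ with $Q(a)=Q(b)=-1$ and $L(a,b)=0$. The hypotheses on $(x_n)$ are preserved by passing to a subsequence, adding a norm convergent sequence, and multiplying by a positive constant. Pass to a subsequence along which $L(a,x_n)$ and $L(b,x_n)$ converge, add $L(a,x_n)a+L(b,x_n)b$ to $x_n$, and rescale. We may thus assume that $L(a,x_n)=L(b,x_n)=0$ and $|L(x_m,x_n)|\le1$.

The sequence $y_n=b+a/n+x_n$ has no $L$-limit, and
$$L(y_m,y_n)\le0,\qquad L(a,y_n)=-1/n,\qquad L(b,y_n)=-1.$$
Take a ball $N_0$ about $a$ with $L\le-1/2$ on $N_0\times N_0$, and put
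$$N=\{z\in N_0\mid L(z,y_n)\le0\text{ for all }n\}.$$
The convex hull $K$ of $N\cup\{y_1,y_2,\dots\}$ is nonpositive. For small $t>0$ the vector $e=a+tb$ is interior to $N$, because $L(e,y_n)\le-t$ and $(Ay_n)$ is bounded. By (2)(a), $U=K^\circ$ is a negative set.

On $K$ we have $L(e,\cdot)\le-\min(t,1/2)$, so $\inf_U|Au|>0$. If $(x_n)$ is bounded, then $U$ is bounded and therefore tame.

Suppose that a domain $Y$ contains $U$. Then $K\subset\bar Y$. For each $\tau>0$ the number $L(a-\tau b,y_n)=\tau-1/n$ is eventually positive, so $a-\tau b\notin Y$. As $Y$ is open, $a\notin Y$. Choose $y\in\bar Y\setminus X(L)$ with $L(a,y)\ge0$. By (3), $L(e,y)<0$. Hence $L(b,y)<0$, and we may normalize so that $L(b,y)=-1$.

Let $z\in X$ and $\lambda>\limsup L(z,y_n)$, and put $w=z+\lambda b$. Then $L(w,y_n)<0$ for all but finitely many $n$. Since every $L(a,y_n)$ is negative, $a+\tau w\in N$ for small $\tau>0$. Thus $L(a+\tau w,y)\le0$, whence $L(w,y)\le0$, that is, $L(z,y)\le\lambda$. This makes $y$ an $L$-limit of $(y_n)$, a contradiction. ∎

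For index zero there are no negative sets. For index one, a negative set containing $e$ lies in Ferland's domain $\{x\mid Q(x)<0,\ L(e,x)<0\}$. The next theorem covers all remaining forms.

(6) **THEOREM.** *Let $L$ have index at least two.*

(a) *Every tame negative set lies in a domain if and only if $L$ has property* (S).

(b) *Every negative set lies in a domain if and only if $L$ has property* (S) *and $A(X)$ is norm closed.*

*Proof.* Part (a) follows from (5) and from (4) with $\rho(x)=|x|$.

If $A(X)$ is closed, a sequence with $(Ax_n)$ bounded is congruent modulo $X(L)$ to a bounded sequence. So (4) with $\rho(x)=|Ax|$ gives sufficiency in (b). Property (S) is necessary by (a).

Suppose finally that $A(X)$ is not closed. Choose $z_k$ with
$$\operatorname{dist}(z_k,X(L))=k,\qquad|z_k|\le2k,\qquad|Az_k|\le1/k.$$
By symmetry, $|L(z_j,z_k)|\le2$ for all $j,k$. If $\sum\alpha_kAz_k$ belonged to $A(X)$ for every $\alpha\in\ell_1$, the closed graph theorem would give a bounded operator $\ell_1\to X/X(L)$ sending the $k$th unit vector to the class of $z_k$. This is impossible.

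Hence, for some $\alpha\in\ell_1$, the vectors $x_n=\sum_{k\le n}\alpha_kz_k$ satisfy $Ax_n\to\xi\notin A(X)$. An $L$-limit $y$ would satisfy $Ay=\xi$, so there is none. Since $|L(x_m,x_n)|\le2|\alpha|^2$, Proposition (5) applies. ∎

(7) **THEOREM.** *$X$ is reflexive if and only if, for every form on $X$, every tame negative set lies in a domain. In particular, a form on a reflexive space determines a domain if and only if it has a negative vector.*

*Proof.* For reflexive $X$, apply (4).

Let $X$ be nonreflexive. By James [9] there are bounded sequences $(x_n)$ in $X$ and $(f_k)$ in $X^*$, indexed from $1$, with $f_k(x_n)=1$ for $k\le n$ and $f_k(x_n)=0$ for $k>n$. Let $f_0$ be a weak\* cluster point of $(f_k)$. Then $f_0(x_n)=0$ for all $n$. Define
$$Tx=(2^{-k}f_k(x))_{k\ge0}\in\ell_2,\qquad L(x,y)=-\langle Tx,Ty\rangle.$$
The index is at least two, since $Tx_1$ and $Tx_2$ are independent. Also $Tx_n\to v=(0,\tfrac12,\tfrac14,\dots)$.

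If $y$ were an $L$-limit of $(x_n)$, then $Ty-v$ would be orthogonal to $T(X)$ and would lie in its closure. So $Ty=v$. This means that $f_0(y)=0$ and $f_k(y)=1$ for all $k\ge1$, contrary to the choice of $f_0$. Thus (S) fails, and (6)(a) completes the proof. ∎

**4. Domains of negativity for compact forms.** The form just constructed is compact, so compact forms may lack the extension property. Nevertheless they determine domains whenever they have a negative vector. We begin on $\ell_1=c_0^*$, where the supporting vectors can be made finitely supported.

We use the following case of the Moreau–Rockafellar sum rule [17]. Let $C$ be a convex set and $P$ a convex cone meeting $C^\circ$. Then a continuous functional that is nonpositive on $C\cap P$ is the sum of one that is nonpositive on $C$ and one that is nonpositive on $P$. (Apply the rule at $0$ to the indicator functions of $P$ and of the cone generated by $C$.)

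(8) **PROPOSITION.** *Let $L$ be a form on $\ell_1$ with a negative vector and with $A(\ell_1)\subset c_0$. There is a nonpositive convex cone $K$ such that*

(a) *$K^\circ$ contains a finitely supported negative vector;*

(b) *for each negative $x\notin K^\circ$ there is a finitely supported negative $y\in K$ with $L(x,y)\ge0$.*

*Proof.* Choose closed balls $C_n=c_n+r_nB$, $n\ge1$, with finitely supported centers, such that $L<0$ on $C_n\times C_n$ and the sets $C_n^\circ$ cover the negative vectors. Starting from $P_0=\ell_1$, define
$$D_n=\begin{cases}C_n\cap P_{n-1}&\text{if }P_{n-1}\text{ meets }C_n^\circ,\\ \emptyset&\text{otherwise,}\end{cases}$$
$$P_n=\{x\mid L(x,d)\le0\text{ for all }d\in D_1\cup\dots\cup D_n\}.$$
Since $A(\ell_1)\subset c_0$, each $D_n$ is convex and weak\* compact.

Let $K_n$ consist of the nonnegative combinations of elements of $D_1\cup\dots\cup D_n$, with $K_0=\{0\}$, and let $K=\bigcup K_n$. This cone is nonpositive. Since $D_1=C_1$, (a) holds.

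We claim that
$$\{f\in\ell_\infty\mid f\le0\text{ on }P_n\}=A(K_n). \tag{9}$$
This is clear for $n=0$. For $n\ge1$, the convex hull $H$ of $D_1\cup\dots\cup D_n$ is weak\* compact. By symmetry $A$ is weak\*-to-weak\* continuous, so $A(H)$ is weak\* compact too. For $d\in D_j$ the functional $Ad$ is nonzero and nonpositive on $C_1$, so $L(d,c_1)<0$. Hence $0\notin A(H)$. The cone $A(K_n)$ generated by $A(H)$ is therefore weak\* closed, and the bipolar theorem gives (9).

Let $x\notin K^\circ$ be negative, and choose $n$ with $x\in C_n^\circ$. If $Ax$ were negative on the bounded weak\* compact set $D_1\cup\dots\cup D_{n-1}$, a neighborhood of $x$ would lie in $C_n\cap P_{n-1}=D_n$, which is impossible. So there is a least $m$ such that $Ax$ takes a nonnegative value on $D_m$.

By the Krein–Milman theorem, $Ax$ attains its maximum over $D_m$ at an extreme point $y$. Then $y\in K$, $Q(y)<0$ and $L(x,y)\ge0$. It remains to prove that $y$ is finitely supported.

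Let $J=\{j<m\mid D_j\ne\emptyset\}$. For $j\in J$ we have $Ay\le0$ on $C_j\cap P_{j-1}$. The sum rule and (9) give
$$Ay=g_j+Av_j,\qquad v_j\in K_{j-1},\qquad g_j(c_j)+r_j|g_j|\le0.$$
Here $g_j=A(y-v_j)\in c_0$. Moreover $g_j\ne0$. Otherwise we would have $v_j\neq0$ and $L(x,v_j)=L(x,y)\ge0$, whereas $Ax$ is negative on $K_{m-1}\setminus\{0\}$.

Choose $N$ so that $c_1,\dots,c_m$ are supported in $\{1,\dots,N\}$ and, for each $j\in J$, the coordinates of $g_j$ beyond $N$ have modulus at most $|g_j|/2$.

Suppose that $y$ has infinite support. Then there is a nonzero finitely supported $h$, with support in $\operatorname{supp}y\setminus\{1,\dots,N\}$, satisfying the $N+1$ linear conditions
$$(Ah)_1=\dots=(Ah)_N=0,\qquad\sum_kh_k\operatorname{sgn}y_k=0.$$
For small $|t|$ we have $|y+th-c_m|=|y-c_m|$, so $y+th\in C_m$.

Also, for small $|t|$ and $j\in J$, the functional $g_j+tAh$ has the same norm as $g_j$ and the same value at $c_j$. It is therefore nonpositive on $C_j$. Adding $Av_j$, we see that $A(y+th)\le0$ on $D_j$.

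Thus $y+th\in C_m\cap P_{m-1}=D_m$ for all small $|t|$. This contradicts the extremality of $y$. ∎

(10) **THEOREM.** *A compact form on any Banach space determines a domain if and only if it has a negative vector.*

*Proof.* Only sufficiency needs proof. Assume $|A|\le1$. We first adapt the usual proof of Grothendieck's description of compact sets [13, Proposition 1.e.2].

For $m\ge0$ choose a finite set $F_m\subset B$ such that $A(F_m)$ is an $8^{-m}$-net for $A(B)$, with $F_0=\{0\}$. For $m\ge1$ put
$$W_m=\{2^m(u-v)\mid u\in F_m,\ v\in F_{m-1},\ |A(u-v)|\le9\cdot8^{-m}\}.$$
Each $w\in W_m$ has $|w|\le2^{m+1}$ and $|Aw|\le9\cdot4^{-m}$. Hence
$$|L(w,w')|\le18\cdot2^{-\max(m,m')}\qquad(w\in W_m,\ w'\in W_{m'}).$$
List $W_1,W_2,\dots$ consecutively as $w_1,w_2,\dots$. For $a,b\in\ell_1$ define
$$Ta=\sum_ka_kAw_k\in X^*,\qquad\Lambda(a,b)=\sum_{j,k}a_jb_kL(w_j,w_k).$$
Then $\Lambda$ is a form on $\ell_1$, and $\Lambda(a,\cdot)\in c_0$ for every $a$.

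Given $x\in B$, choose $u_m\in F_m$ with $|A(x-u_m)|\le8^{-m}$. Then $Ax=\sum_{m\ge1}A(u_m-u_{m-1})$, and $u_m-u_{m-1}\in2^{-m}W_m$. So $Ax=Ta$ for some $a$ with $|a|\le1$. Next, if $Ta=Ax$ and $Tb=Ay$, then
$$\Lambda(a,b)=\sum_kb_k(Ta)(w_k)=\sum_kb_kL(x,w_k)=(Tb)(x)=L(x,y). \tag{11}$$
In particular $\Lambda$ has a negative vector.

Let $K$ be the cone given by (8) for $\Lambda$, and put $M=\{x\in X\mid Ax\in T(K)\}$. This set is convex, and it is nonpositive by (11). If $Ta=Ax$ and $a\in K^\circ$, then $x\in M^\circ$, because the image under $T$ of the unit ball contains $A(B)$.

For finitely supported $b$ we have $Tb=A(\sum b_kw_k)$. Thus (8)(a) supplies a negative vector in $M^\circ$.

Finally, let $x\notin M^\circ$ be negative, and write $Ax=Ta$. Then $a$ is negative for $\Lambda$ and $a\notin K^\circ$. Let $b$ be the vector supplied by (8)(b). By (11), $y=\sum b_kw_k$ is a negative vector of $M$ with $L(x,y)\ge0$. By (2)(b), $M^\circ$ is a domain. ∎

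**5. Forms with no domain of negativity.** All our obstructions come from one necessary condition.

(12) **PROPOSITION.** *If $L$ determines a domain, there is a convex set $S\supset B$ on which $Ax$ attains a maximum for every $x\in X$.*

*Proof.* Let $Y$ be a domain and $e\in Y$. The set $S_0=\{y\in\bar Y\mid L(e,y)\ge-1\}$ is convex and has interior points.

Fix $x$. The set $\{t\mid x+te\in Y\}$ is open and nonempty. It is bounded below, since its members satisfy $L(x+te,e)<0$. Let $\mu$ be its infimum. Then $x+\mu e\in\bar Y\setminus Y$, so
$$L(x,y)\le-\mu L(e,y)\le\max(\mu,0)\qquad(y\in S_0).$$
By (iii) and (3) there is $y_0\in\bar Y$ with $L(x+\mu e,y_0)=0$ and $L(e,y_0)=-1$. The bound is thus attained at $y_0$ or at $0$. A suitable multiple of a translate of $S_0$ serves as $S$. ∎

(13) **THEOREM.** *Let $Z\ne0$ be a Banach space. The form*
$$L((z,f),(z',f'))=f(z')+f'(z)$$
*on $Z\oplus Z^*$ determines a domain if and only if $Z$ is reflexive.*

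*Proof.* Sufficiency follows from (7). For necessity, take $S$ from (12), and let $C$ be the closure of its projection on $Z$. Using $x=(0,f)$, we see that every $f\in Z^*$ attains a maximum on $C$. In particular $C$ is bounded. By James's theorem [10], a closed bounded convex set with this property is weakly compact. As $C$ contains the unit ball, $Z$ is reflexive. ∎

For the next result we use the theorem of Rodé [18] and Godefroy [7]: if $W\subset X^*$ is convex and weak\* compact, and every $x\in X$ attains its maximum over $W$ at a point of a fixed norm separable set $V\subset W$, then $W$ is the norm closed convex hull of $V$. The argument is close to the duality theorem of Petunin and Plichko [15].

(14) **THEOREM.** *Let $X$ be separable, and let $L$ be a form with a negative vector and with $A(X)$ closed. Then $L$ determines a domain if and only if $X/X(L)$ is reflexive.*

*Proof.* Sufficiency follows from (4).

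Conversely, take $S$ from (12). By uniform boundedness $A(S)$ is bounded. The Rodé–Godefroy theorem with $V=A(S)$ shows that its weak\* closure lies in $A(X)$. By the open mapping theorem, $A(S)$ contains $\{f\in A(X)\mid|f|\le\delta\}$ for some $\delta>0$. This last set is therefore weak\* closed.

By the Krein–Šmulian theorem $A(X)$ is weak\* closed, so it is the annihilator of $X(L)$. Thus $A$ induces an isomorphism $\tilde A$ of $E=X/X(L)$ onto $E^*$. If $j:E\to E^{**}$ is the canonical map, symmetry gives $\tilde A^*j=\tilde A$. Hence $j$ is onto. ∎

Separability cannot be omitted in (14). Let $E$ and $F$ be the ultrapowers of $c_0$ and $\ell_1$ along a free ultrafilter on $\mathbb N$, with their natural pairing. Each element of either space attains its norm on the unit ball of the other. On the nonreflexive space $\mathbb R\oplus E\oplus F$, consider the form
$$-tt'+\langle u,f'\rangle+\langle u',f\rangle.$$
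Its operator $A$ is an isomorphic embedding. Write $s=(|u|^2+|f|^2)^{1/2}$. The cone $\{t\ge s\}$ is nonpositive. If $x=(t,u,f)$ has $t\le s$ and $s>0$, choose $u'$ and $f'$ norming $f$ and $u$, with $|u'|=|f|$ and $|f'|=|u|$. Then $y=(s,u',f')$ gives $L(x,y)=s^2-ts\ge0$. If $s=0$, use $y=(1,0,0)$. So $\{t>s\}$ is a domain by (2)(b).

We next show that domains can fail to exist even when $Q$ has a continuous quadratic majorant. The weights $1+1/n$ in the following proof are a device from the theory of boundaries; see Fonf [5] and Fonf and Lindenstrauss [6].

(15) **PROPOSITION.** *Let $S\subset C[0,1]$ contain the unit ball of $C[0,1]$. Then for some $f\in L_2[0,1]$, the functional $g\mapsto\int fg$ has no maximum on $S$.*

*Proof.* Suppose that $h(f)=\max_{g\in S}\int fg$ exists for every $f\in L_2$. Then $S$ is bounded in $L_2$, and $h(f)\ge|f|_1$. Choose a sequence $(g_n)$ in $S$ that is dense in $S$ for the uniform norm, and put
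$$h_n(f)=\sup\Big\{\int fg\ \Big|\ g\in S,\ |g-g_n|_\infty\le\tfrac14\Big\},\qquad H=\sup_n\,(1+1/n)h_n.$$
The functions $h$ and $H$ are Lipschitz on $L_2$, and $H(0)=0$.

Let $f\ne0$. Attainment gives $h_n(f)=h(f)>0$ for some $n$, so $H(f)>h(f)$. Choose $N$ with $(1+1/N)h(f)<H(f)$. This inequality persists in a neighborhood of $f$, and there $H=\max_{n\le N}(1+1/n)h_n$.

If $\int ug_n=0$, then $h_n(f+u)\le h_n(f)+\frac14|u|_1$. Consequently
$$H(f+u)\le H(f)+\tfrac12|u|_1 \tag{16}$$
whenever $u$ is small enough in $L_2$ and is orthogonal to $g_1,\dots,g_N$.

Let $\mathcal P$ be the set of nonzero $f\in L_2$ with values in $\{-1,0,1\}$ and with
$$H(f)\le\tfrac14+\tfrac12|f|_1.$$
It contains the indicator of every sufficiently short interval. Write $f\preceq f'$ if $f'=f$ almost everywhere on $\{f\ne0\}$. In that case $|f'-f|_2^2=|f'|_1-|f|_1$. So every nonempty chain is a Cauchy net in $L_2$, and its limit is an upper bound in $\mathcal P$. By Zorn's lemma $\mathcal P$ has a maximal element $f$.

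Suppose that $\{f=0\}$ has positive measure. Take $N$ as above, and a set $I\subset\{f=0\}$ of small positive measure. Lyapunov's convexity theorem gives $I'\subset I$ with $\int_{I'}g_n=\frac12\int_Ig_n$ for all $n\le N$. Then (16) applies to $u=1_{I'}-1_{I\setminus I'}$ and shows that $f+u\in\mathcal P$. This contradicts maximality.

Therefore $|f|=1$ almost everywhere, and $1\le h(f)\le H(f)\le\frac34$, which is absurd. ∎

(17) **THEOREM.** *Every separable Banach space containing an isomorphic copy of $\ell_1$ carries a form that has negative vectors but determines no domain. Its quadratic form can be taken to be a difference of two nonnegative continuous quadratic forms.*

*Proof.* By Pełczyński [14], such a space $X$ has $C[0,1]$ as a quotient. In turn, $C[0,1]$ maps onto $C[0,1]\oplus C[0,1]$ by restriction to two disjoint intervals. It also maps onto $\ell_2\cong L_2$, by Banach's theorem on lacunary Fourier coefficients. So there is a bounded linear surjection
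$$\pi=(\pi_1,\pi_2):X\to L_2[0,1]\oplus C[0,1].$$
Put
$$L(x,y)=\int(\pi_1x)(\pi_2y)+\int(\pi_1y)(\pi_2x).$$
Then $Q(x)=\frac12|\pi_1x+\pi_2x|_2^2-\frac12|\pi_1x-\pi_2x|_2^2$, and $Q$ takes negative values.

Suppose that a domain exists, and take $S$ from (12). Choosing $x$ with $\pi x=(f,0)$ shows that $\int fg$ has a maximum over $g\in\pi_2(S)$ for every $f\in L_2$. By the open mapping theorem, a multiple of $\pi_2(S)$ contains the unit ball of $C[0,1]$. This contradicts (15). ∎

**6. Application to classical spaces.** Say that $X$ has *property* (N) if every form on $X$ with a negative vector determines a domain. Recall that $X$ has the *Dunford–Pettis property* if $f_n(x_n)\to0$ whenever $(x_n)$ and $(f_n)$ are weakly null in $X$ and $X^*$ respectively.

(18) **THEOREM.** *Let $X$ be a separable Banach space which is weakly sequentially complete or has the Dunford–Pettis property. Then $X$ has property* (N) *if and only if it contains no isomorphic copy of $\ell_1$. In particular:*

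(a) *for $1\le p<\infty$, the spaces $\ell_p$ and $L_p[0,1]$ have* (N) *if and only if $p>1$;*

(b) *$c_0$ has* (N);

(c) *for compact metrizable $\Omega$, the space $C(\Omega)$ has* (N) *if and only if $\Omega$ is countable.*

*Proof.* Necessity is (17). Suppose that $X$ contains no copy of $\ell_1$. By Rosenthal's theorem [19], every bounded sequence has a weakly Cauchy subsequence. If $X$ is weakly sequentially complete, it is therefore reflexive, and (7) applies.

If $X$ has the Dunford–Pettis property, then every form is compact, and (10) applies. We recall the standard argument for compactness. If $A$ were not compact, there would be a weakly null sequence $(u_n)$ and a weakly Cauchy sequence $(v_n)$ with $L(u_n,v_n)\ge\delta>0$. Choose increasing indices $n_k$ with $|L(u_{n_k},v_k)|\le\delta/2$. The sequences $Au_{n_k}$ and $v_{n_k}-v_k$ are weakly null, yet their pairing is at least $\delta/2$, a contradiction.

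The special cases follow from standard facts [1]. The spaces in (a) are weakly sequentially complete and contain $\ell_1$ exactly when $p=1$. Those in (b) and (c) have the Dunford–Pettis property. The dual is separable for $c_0$ and for countable $\Omega$, while $C(\Omega)$ contains $\ell_1$ for uncountable $\Omega$. ∎

The equivalence in (18) does not extend to all separable spaces. If $Z$ is James's quasi-reflexive space, then $Z\oplus Z^*$ has a separable dual, but it fails (N) by (13). Theorem (6) settles the extension problem for every form. We do not have a comparable criterion for the existence of a single domain for an arbitrary form on an arbitrary nonreflexive space.

## REFERENCES

1. F. Albiac and N. J. Kalton, *Topics in Banach Space Theory*, Springer, New York, 2006.
2. G. P. Barker and J. Foran, *Self-dual cones in Euclidean spaces*, Linear Algebra Appl., **13** (1976), 147–155.
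3. J. Bognár, *Indefinite Inner Product Spaces*, Springer, Berlin, 1974.
4. J. A. Ferland, *Domains of negativity and application to generalized convexity on a real topological vector space*, Pacific J. Math., **48** (1973), 67–76.
5. V. P. Fonf, *Polyhedral Banach spaces*, Math. Notes, **30** (1981), 809–813.
6. V. P. Fonf and J. Lindenstrauss, *Boundaries and generation of convex sets*, Israel J. Math., **136** (2003), 157–172.
7. G. Godefroy, *Boundaries of a convex set and interpolation sets*, Math. Ann., **277** (1987), 173–184.
8. F. Hansen, *Selfpolar norms on an indefinite inner product space*, Publ. Res. Inst. Math. Sci., **16** (1980), 889–913.
9. R. C. James, *Weak compactness and reflexivity*, Israel J. Math., **2** (1964), 101–119.
10. ———, *Weakly compact sets*, Trans. Amer. Math. Soc., **113** (1964), 129–140.
11. N. Kalton, S. V. Konyagin and L. Veselý, *Delta-semidefinite and delta-convex quadratic forms in Banach spaces*, Positivity, **12** (2008), 221–240.
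12. M. Koecher, *Positivitätsbereiche im $R^n$*, Amer. J. Math., **79** (1957), 575–596.
13. J. Lindenstrauss and L. Tzafriri, *Classical Banach Spaces I*, Springer, Berlin, 1977.
14. A. Pełczyński, *On Banach spaces containing $L_1(\mu)$*, Studia Math., **30** (1968), 231–246.
15. Yu. I. Petunin and A. N. Plichko, *Some properties of the set of functionals that attain a supremum on the unit sphere*, Ukrain. Mat. Zh., **26** (1974), 102–106.
16. D. Reem and S. Reich, *Fixed points of polarity type operators*, J. Math. Anal. Appl., **467** (2018), 1208–1232.
17. R. T. Rockafellar, *Extension of Fenchel's duality theorem for convex functions*, Duke Math. J., **33** (1966), 81–89.
18. G. Rodé, *Superkonvexität und schwache Kompaktheit*, Arch. Math., **36** (1981), 62–72.
19. H. P. Rosenthal, *A characterization of Banach spaces containing $\ell^1$*, Proc. Nat. Acad. Sci. U.S.A., **71** (1974), 2411–2413.
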